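# Learning Automata from Unordered Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Porat and Feldman showed that a finite-state language can be learned with polynomial storage if its examples arrive in lexicographic order. They conjectured that this is impossible when the order is arbitrary, even if the learner knows a bound $n$ on the number of states. This paper refutes the conjecture. Over $k$ letters, we give a deterministic algorithm that infers the minimum-state automaton from any non-repetitive complete sample. It takes polynomial time per example, ignores negative examples, and stores only $12(k+1)n^2$ counters of $O(\log kn)$ bits. If time is not restricted, the optimal storage is $\Theta(kn\log n)$ bits. We also show that neither remaining assumption can be dropped. Exponential storage is necessary if no bound is known, and also if an example may appear twice, even for samples that are sorted by length.

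**Keywords.** Learning, finite automata, iterative learning, limited storage

## 1. Introduction

A learner that cannot keep its examples must decide what to remember about each one before it knows what the example is good for. Porat and Feldman (1991) studied this difficulty for deterministic finite-state automata (DFSA). In their setting every string is presented exactly once, labelled $+$ or $-$ according to an unknown language. They proved that if the strings come in lexicographic order, shorter strings first, then an $n$-state DFSA over $k$ letters can be identified in $O(kn^2)$ space. They also proved that no learner with finite storage identifies all finite-state languages from arbitrary orders.

Between these results they left an open question. Suppose the order is arbitrary, but a bound $n$ on the number of states is given in advance. Does storage polynomial in $n$ suffice? At the end of their Section 4 they surmise that it does not, so that seeing simple examples first would be an inherent advantage. We show that it does suffice.

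A familiar puzzle suggests why. Let the target consist of all binary strings of length $\ell$ except one, and let its members arrive in any order. The learner can read each string as a number and keep the sum. The intermediate sums need not describe a sensible guess, but the final sum names the missing string. We will assign a short *signature* to every string, in such a way that the sum of the signatures of an $n$-state language determines its automaton. The main difficulty is to make the signatures short and the decoding fast at the same time.

Section 3 does this with signatures of $12(k+1)n^2$ elements of a field of size $O(kn^2)$. The resulting learner is deterministic and takes polynomial time per example. Its storage is within a logarithmic factor of what Porat and Feldman use for ordered samples. Section 4 shows that without a time restriction $\Theta(kn\log n)$ bits are necessary and sufficient. It then proves that $k^{\Omega(n)}$ bits are needed if the bound on the number of states is withheld, or if a string may be presented twice. Section 5 describes a distributed version and an open question.

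## 2. Relation to previous work

Identification in the limit is due to Gold (1967), and iterative learning to Wiehagen (1976). Ordered samples are closely related to equivalence queries answered by the smallest counterexample. In that model Ibarra and Jiang (1991) learn DFSAs efficiently, and Birkendorf, Böker and Simon (2000) reduce the number of counterexamples to less than $kn^2$. These algorithms depend on knowing the labels of all strings below the current one.

The closest work on arbitrary orders is that of Flammarion, Pabbaraju, Papazov, Stouras and Svensson (2026). Given $n$ and positive examples, their polynomial-space learner converges to a subset of the target that may omit $O(k^{2n-2})$ strings. It is exact if every example recurs infinitely often. They prove that exact identification in general requires exponential space. Their presentations may repeat strings, and our Theorem 1 shows that this is essential to their lower bound. Our Theorem 4 extends the lower bound for exact identification to samples that include all negative examples, are sorted by length, and contain no string more than twice.

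Our signatures come from identity testing for noncommutative algebraic branching programs. Forbes and Shpilka (2013) gave tests of quasipolynomial size. Tests of polynomial size were found by OpenAI (2026), Bhardwaj et al. (2026) and Lu (2026). The first two use iterated integrals and a Wronskian estimate, which Bhardwaj et al. trace to Moura. Lu uses a nilpotent encoding and exterior products, which also works in large positive characteristic. Our Lemmas 1 and 2 adapt these arguments. In particular, the proof of Lemma 1 follows Lu's Lemma 2.2 and Proposition 4.1, for a different differential operator.

Lu also gives a nonadaptive reconstruction algorithm, which fills a Hankel table with $\Theta(k^5n^4)$ entries. A learner could accumulate that table additively, although to our knowledge this use has not been noted. Our decoder builds no such table and needs only $O(kn^2)$ numbers. It finds one differential equation for the stored sum and converts the equation into an automaton, much as a linear recurrence is recovered from a sequence (Massey, 1969).

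Three further ingredients are borrowed. Raising the order of a differential equation to lower its degree is a known device in computer algebra (Bostan et al., 2007). The loop in our decoder is the iteration for controlled invariant subspaces (Basile & Marro, 1969). Theorem 2 uses fingerprints modulo a prime (Karp & Rabin, 1987).

## 3. Sequential version for arbitrary orders

### 3.1. Notation and definitions

The alphabet is $\Sigma=\{1,\dots,k\}$ with $k\ge2$, and $\lambda$ is the empty string. The minimum-state DFSA for $L$ is $M_L$. The class $\mathcal L_n$ consists of the languages $L$ for which $M_L$ has at most $n$ states.

- A *complete sample* for $L$ lists every string exactly once, labelled $+$ if it is in $L$ and $-$ otherwise.
- A *learner* is deterministic and holds a binary string, its *memory content*. The next content is a function of the present content and the present example. The current guess is a function of the content. The *storage* is the length of the content. Scratch space is erased between examples.
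- The learner *identifies* $L$ from a sample if from some point on its guess is one fixed DFSA for $L$.

Given $n$, put
$$\kappa=k+1,\qquad R=4n,\qquad m=12\kappa n^2 .$$
Let $p$ be the least prime above $m$, so that $p<2m$, and let $F$ be the field with $p$ elements. In $F[t]$ put
$$Q=(t+1)(t+2),\qquad P=Q\prod_{\sigma\in\Sigma}(t-\sigma).$$
Thus $P$ is monic and has $\kappa+1$ distinct nonzero roots. For a root $a$ write $P_a=P/(t-a)$. A prime on a polynomial denotes $d/dt$, and $\theta=P\,d/dt$.

- A *series* is a function $h:\Sigma^*\to F$. Its *residual* by $x$ is the series $h_x(y)=h(xy)$.
- A *module* is a vector space $N$ over $F$, possibly of infinite dimension, with linear maps $A_\sigma:N\to N$ for $\sigma\in\Sigma$. For $x=\sigma_1\cdots\sigma_\ell$ put $A_x=A_{\sigma_1}\cdots A_{\sigma_\ell}$.
- A *representation* $(N,b,e)$ of $h$ consists of a module, a vector and a linear form such that $h(x)=e(A_xb)$ for all $x$.

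The characteristic series of $L\in\mathcal L_n$ has a representation of dimension at most $n$. Take for $N$ the $F$-valued functions on the states of $M_L$. Let $A_\sigma$ be composition with the transition under $\sigma$, let $b$ indicate the accepting states, and let $e$ evaluate at the initial state.

Signatures lie in $F[t]/(t^m)$. In this ring $Q$ and every $t-\sigma$ are invertible. Since $p>m$, we can define a linear map $\int$ by $\int t^i=t^{i+1}/(i+1)$ for $i<m-1$ and $\int t^{m-1}=0$. The *signature* $\varphi_x$ of a string $x$ is given by
$$\psi_\lambda=1,\qquad \varphi_x=\int\frac{\psi_x}{Q},\qquad \psi_{x\sigma}=\int\frac{\varphi_x}{t-\sigma}. \tag{1}$$
By induction $t^{2|x|}$ divides $\psi_x$ and $\varphi_x$, so both vanish when $|x|\ge m/2$. The *sketch* of a series is the finite sum
$$G(h)=\sum_x h(x)\varphi_x .$$

The decoder works with the following objects.

- An *equation* is a nonzero tuple $q=(q_0,\dots,q_R)$ of polynomials with $\deg q_j\le(R-j)\kappa$. An element $g\in F[t]/(t^m)$ *satisfies* $q$ if
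$$\sum_{j=0}^R q_j\,\theta^jg\equiv0\pmod{t^{m-R}}. \tag{2}$$
- A *profile* is a tuple $z=(u_0,v_0,\dots,u_R,v_R)$ of polynomials in $F[t]$ with $\deg u_j,\deg v_j\le j\kappa$. Its *output* is the constant $\operatorname{out}(z)=u_0$. The profiles form a vector space $Z$.
- A tuple of profiles $(z;z^1,\dots,z^k)$, where $z^\sigma$ has entries $u_j^\sigma,v_j^\sigma$, is *admissible* for $q$ if
$$v_0=0,\qquad u_{j+1}=Pu_j'+\sum_{\sigma}P_\sigma v_j^\sigma,\qquad v_{j+1}=Pv_j'+\frac PQ\,u_j\qquad(0\le j<R), \tag{3}$$
$$\sum_jq_ju_j=0,\qquad\sum_jq_jv_j=0. \tag{4}$$

Conditions (3) and (4) are linear over $F$. Profiles will serve as the states of the guess, and an admissible tuple as a state with its $k$ successors.

### 3.2. The learning algorithm

**Theorem 1.** *Given $k$ and $n$, the algorithm of Figure 1 identifies every $L\in\mathcal L_n$ from every complete sample. It stores $12(k+1)n^2$ numbers of $O(\log kn)$ bits. Apart from reading the example, each step takes time and scratch space polynomial in $k$ and $n$. The guess is $M_L$ once all members of $L$ shorter than $6(k+1)n^2$ have appeared.*

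Assertions are written in braces. Whenever a linear system has several solutions, a fixed deterministic rule picks one.

```
g ← 0
for each example ±w do
    if the label is + and |w| < m/2 then g ← g + φ_w
    {g is the sketch of the positive examples seen so far}
    output decode(g)

procedure decode(g)
 1. find an equation q that g satisfies
 2. S ← Z
    repeat
        S ← the set of z in S for which some z^1,...,z^k in S
            make (z; z^1,...,z^k) admissible for q
    until S does not change
    {dim S ≤ 2n, and each z in S begins exactly one admissible tuple in S}
 3. compute the linear maps D_σ on S for which
    (z; D_1 z,...,D_k z) is that tuple
 4. find z_0 in S with G(ser(z_0)) = g
 5. search the profiles reachable from z_0 under the maps D_σ;
    return the DFSA with these states, initial state z_0 and
    transitions D_σ, in which z accepts iff out(z) = 1
```

*Figure 1.* The learning algorithm.

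In step 4 we use the notation
$$z\cdot\sigma_1\cdots\sigma_\ell=D_{\sigma_\ell}\cdots D_{\sigma_1}z,\qquad \operatorname{ser}(z)(x)=\operatorname{out}(z\cdot x).$$
If step 1 or step 4 has no solution, or if step 5 meets more than $n$ profiles, *decode* stops and returns the one-state rejecting DFSA.

A small example shows the idea. Let $k=2$, and ignore truncation. By (1), $(Q\varphi_\lambda')'=0$ and $(Q\varphi_{x\sigma}')'=\varphi_x/(t-\sigma)$. Hence for every series $h$,
$$(QG(h)')'=\sum_x\left(\frac{h(x1)}{t-1}+\frac{h(x2)}{t-2}\right)\varphi_x .$$
The sketch $g$ of the language $1^*$ therefore obeys $(t-1)(Qg')'=g$. Now ask which series obey this equation term by term, that is, for which $h$ we have
$$h(x1)+\frac{t-1}{t-2}\,h(x2)=h(x)\quad\text{for all }x.$$
As an identity in $t$, this forces $h(x1)=h(x)$ and $h(x2)=0$. These are the transitions for $1^*$. Steps 2 and 3 perform the same term-by-term reading for an arbitrary equation.

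### 3.3. The correctness proof

We will show that the term-by-term solutions of any equation found in step 1 include the target, that they form a small space on which $G$ is injective, and that step 2 computes this space.

Let $N$ be a module and $E=N\oplus N$. Write $E[t]$ for the polynomials with coefficients in $E$, and $E(t)=F(t)\otimes_FE$. Linear maps act on these coefficientwise. For the roots of $P$ define maps on $E$ by
$$C_\sigma(u,v)=(A_\sigma v,0),\qquad C_{-1}(u,v)=(0,u),\qquad C_{-2}=-C_{-1}.$$
On $E(t)$ put $\Theta c=Pc'+\sum_aP_aC_ac$. Since $P_{-1}-P_{-2}=P/Q$, this reads
$$\Theta(u,v)=\Bigl(Pu'+\sum_\sigma P_\sigma A_\sigma v,\;\;Pv'+\frac PQ\,u\Bigr). \tag{5}$$
The *order* of $c$ is the dimension over $F(t)$ of the span of $c,\Theta c,\Theta^2c,\dots$. Given a linear form $e$ on $N$ and $c=(u,v)\in E[t]$, put
$$\langle c\rangle=\sum_x\bigl(\varphi_x\,e(A_xu)+\psi_x\,e(A_xv)\bigr)\in F[t]/(t^m).$$

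We use four simple facts.

*Fact 1.* Each $C_a$ has square zero, and so does $\sum_aC_a=\sum_\sigma C_\sigma$. Also $C_{-1}C_\sigma(u,v)=(0,A_\sigma v)$ and $C_\sigma C_{-1}(u,v)=(A_\sigma u,0)$.

*Fact 2.* The operator $\Theta$ maps $E[t]$ to itself and raises degrees by at most $\kappa$.

*Fact 3.* If $\Theta^rc$ is the first term of $c,\Theta c,\dots$ that depends over $F(t)$ on its predecessors, then the predecessors span a $\Theta$-invariant space, and $c$ has order $r$. (This follows from $\Theta(\alpha c)=P\alpha'c+\alpha\Theta c$.)

*Fact 4.* The map $c\mapsto\langle c\rangle$ is $F[t]$-linear, the constant term of $\langle(u,v)\rangle$ is $e(v(0))$, and $\theta^j\langle c\rangle\equiv\langle\Theta^jc\rangle\pmod{t^{m-j}}$.

For the last claim, (1) gives, modulo $t^{m-1}$,
$$\langle c\rangle'\equiv\sum_x\varphi_x\,e\Bigl(A_x\Bigl(u'+\sum_\sigma\frac{A_\sigma v}{t-\sigma}\Bigr)\Bigr)+\sum_x\psi_x\,e\Bigl(A_x\Bigl(v'+\frac uQ\Bigr)\Bigr).$$
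Multiply by $P$, compare with (5), and iterate.

**Lemma 1.** *Let $c\in E[t]$ be nonzero, of degree at most $\delta$ and of finite order $r$. Suppose that*
$$d:=r\delta+\kappa r(r-1)/2<p .$$
*Then the $F(t)$-span $V$ of $c,\dots,\Theta^{r-1}c$ equals $F(t)\otimes V_0$ for an $r$-dimensional subspace $V_0\subseteq E$ that is invariant under every $C_a$.*

*Proof.* For a linear map $C$ on $E$, define $\hat C$ on $\bigwedge^rE$ by
$$\hat C(w_1\wedge\dots\wedge w_r)=\sum_iw_1\wedge\dots\wedge Cw_i\wedge\dots\wedge w_r .$$
If $C^2=0$ then $\hat C^{r+1}=0$. So by Fact 1 every $\hat C_a$ is nilpotent, and so is $\sum_a\hat C_a$. The same product rule extends $\Theta$ to the operator $\hat\Theta\eta=P\eta'+\sum_aP_a\hat C_a\eta$ on $F(t)\otimes\bigwedge^rE$.

By Facts 2 and 3, $c\wedge\Theta c\wedge\dots\wedge\Theta^{r-1}c$ is a nonzero polynomial vector of degree at most $d$. In a basis of $\bigwedge^rE$ it has finitely many nonzero coordinates. Divide it by their greatest common divisor, and call the result $\eta$.

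The vector $\eta$ spans $\bigwedge^rV$, and $V$ is $\Theta$-invariant. Hence $\hat\Theta\eta=\mu\eta$ for some $\mu\in F(t)$. The coordinates of $\eta$ are coprime and $\hat\Theta\eta$ is polynomial, so $\mu$ is a polynomial. Comparing degrees gives $\deg\mu\le\kappa$.

At a root $a$ of $P$ we obtain
$$\mu(a)\eta(a)=P_a(a)\,\hat C_a\eta(a).$$
Here $\eta(a)\ne0$ by coprimality, and $\hat C_a$ is nilpotent, so $\mu(a)=0$. Thus $\mu$ has $\kappa+1$ roots, and $\hat\Theta\eta=0$.

Let $\eta$ have degree $s$ and leading coefficient $\eta_s$. The coefficient of $t^{s+\kappa}$ in $\hat\Theta\eta$ is $s\eta_s+\sum_a\hat C_a\eta_s$. It vanishes, so nilpotence gives $s=0$ in $F$. Since $s\le d<p$, the vector $\eta$ is constant.

Now $V=\{w\in E(t):w\wedge\eta=0\}$ is the kernel of a map defined over $F$. It therefore equals $F(t)\otimes V_0$ for a subspace $V_0\subseteq E$. For $w\in V_0$, the polynomial $\Theta w=\sum_aP_aC_aw$ lies in $V$, so its coefficients lie in $V_0$. Evaluating it at $t=a$ gives $C_aw\in V_0$. ∎

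**Lemma 2.** *Let $c=(u,v)$, $r$ and $d$ be as in Lemma 1, with $d+r\le m$. If $\langle c\rangle\equiv0\pmod{t^{d+r}}$, then the polynomials $e(A_xu)$ and $e(A_xv)$ are zero for every string $x$.*

*Proof.* Choose a basis $w_1,\dots,w_r$ of $V_0$, and write $\Theta^jc=\sum_iW_{ji}w_i$ for $0\le j<r$. The polynomial matrix $W$ is nonsingular, and its row $j$ has degree at most $\delta+j\kappa$. So $\det W$ is nonzero and has degree at most $d$.

By Fact 4, $\sum_iW_{ji}\langle w_i\rangle\equiv0\pmod{t^{d+1}}$ for every $j<r$. Multiplying by the adjugate of $W$ gives
$$\det W\cdot\langle w_i\rangle\equiv0\pmod{t^{d+1}}.$$
As $t^{d+1}$ does not divide $\det W$, every $\langle w_i\rangle$ has constant term zero. By Fact 4, $e$ vanishes on the second component of every vector in $V_0$.

Let $(\bar u,\bar v)$ be a coefficient of $c$. It lies in $V_0$, and so does $C_{-1}(\bar u,\bar v)=(0,\bar u)$. Applying the maps $C_{-1}C_\sigma$ repeatedly shows that $A_x\bar u$ and $A_x\bar v$ are second components of vectors in $V_0$. Hence $e$ vanishes on them. ∎

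We can now define the term-by-term solutions. The *free module* has basis $\Sigma^*$, with $A_\sigma y=\sigma y$. A series is the same thing as a linear form on it. In this module write $\Theta^j(\lambda,0)=(U_j,V_j)$, and give every series $h$ the profile
$$\pi(h)=\bigl(h(U_j),h(V_j)\bigr)_{0\le j\le R}.$$
Note that $\operatorname{out}(\pi(h))=h(\lambda)$. For an equation $q$, let
$$H_q=\{h:\ \pi(h_x)\text{ satisfies (4) for every }x\}.$$
This is a vector space, and it is closed under residuals.

*Fact 5.* If $(N,b,e)$ represents $h$, then $\pi(h_x)$ is obtained by applying $e\circ A_x$ to the components of $\Theta^j(b,0)$, $0\le j\le R$. (The map $y\mapsto A_yb$ from the free module to $N$ commutes with every $A_\sigma$, hence with $\Theta$.)

**Lemma 3.** *Let $f$ have a representation of dimension at most $n$. Then $G(f)$ satisfies some equation, and $f\in H_q$ for every equation $q$ that $G(f)$ satisfies.*

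*Proof.* Work in the given representation $(N,b,e)$. We have $G(f)=\langle(b,0)\rangle$. For a tuple $q$ put $c=\sum_jq_j\Theta^j(b,0)$. Its degree is at most $R\kappa$, and by Fact 4,
$$\sum_jq_j\theta^jG(f)\equiv\langle c\rangle\pmod{t^{m-R}}. \tag{6}$$

The condition $c=0$ consists of at most $2n(R\kappa+1)$ homogeneous linear equations in the coefficients of $q$. The number of these coefficients is
$$\kappa R(R+1)/2+R+1=2n\kappa(R+1)+4n+1,$$
which is larger. So some nonzero $q$ gives $c=0$, and $G(f)$ satisfies it by (6).

Now let $q$ be any equation that $G(f)$ satisfies. If $c=0$, then $f\in H_q$ by Fact 5. Otherwise $c$ has order $r\le\dim E\le2n$. With $\delta=R\kappa$ we get
$$d+r\le8\kappa n^2+\kappa n(2n-1)+2n\le10\kappa n^2\le m-R .$$
By (6), Lemma 2 applies to $c$. By Fact 5, its conclusion says that $f\in H_q$. ∎

The equation found in step 1 need not be minimal in any sense. The next lemma shows that this does no harm.

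**Lemma 4.** *For every equation $q$, the space $H_q$ has dimension at most $2n$, and $G$ is injective on it.*

*Proof.* Let $\rho$ range over the coefficients of $\sum_jq_jU_j$ and $\sum_jq_jV_j$. Let $I$ be the subspace of the free module spanned by all the vectors $A_x\rho$. A series lies in $H_q$ exactly when it vanishes on $I$.

The quotient $N$ of the free module by $I$ is again a module. If $b$ is the class of $\lambda$, the vectors $A_xb$ span $N$. The space $H_q$ is the dual of $N$, and each $h\in H_q$ has the representation $(N,b,h)$. We may assume $b\neq0$, since otherwise $H_q=0$.

In this module $\sum_jq_j\Theta^j(b,0)=0$. As $q\ne0$, Fact 3 shows that $(b,0)$ has order $r\le R$. With $\delta=0$ we get
$$d+r\le2\kappa n(4n-1)+4n\le8\kappa n^2<m .$$
The subspace given by Lemma 1 contains $(b,0)$. By invariance and Fact 1, it contains every $(A_xb,0)$ and every $(0,A_xb)$, so it is all of $N\oplus N$. Thus $2\dim N=r\le4n$.

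Finally, let $h\in H_q$ have $G(h)=0$. Lemma 2, with $e=h$ and $c=(b,0)$, gives $h(x)=0$ for all $x$. ∎

**Lemma 5.** *Let $S$ be the space computed in step 2 from an equation $q$. Then $\pi$ is an isomorphism from $H_q$ onto $S$. The admissible tuples in $S$ are exactly the tuples $(\pi(h);\pi(h_1),\dots,\pi(h_k))$ with $h\in H_q$.*

*Proof.* Call a family of profiles $(z^x)_{x\in\Sigma^*}$ a *labelling* if every tuple $(z^x;z^{x1},\dots,z^{xk})$ is admissible. We claim that the labellings are exactly the families $(\pi(h_x))_x$ with $h\in H_q$.

For any series $h$, the family $(\pi(h_x))_x$ obeys (3). To see this, apply $h_x$ to (5) in the free module and use $h_x(\sigma y)=h_{x\sigma}(y)$. The family obeys (4) exactly when $h\in H_q$. Conversely, given a labelling, put $h(x)=\operatorname{out}(z^x)$. By induction on $j$, simultaneously for all $x$, conditions (3) determine all entries of a family from its outputs. Hence $z^x=\pi(h_x)$ for all $x$, and (4) gives $h\in H_q$. This proves the claim.

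By induction on the rounds, all profiles of a labelling survive step 2. When the loop stops, every member of $S$ begins an admissible tuple in $S$. Any such tuple can therefore be continued, one level at a time, to a labelling. So $S=\pi(H_q)$, and the admissible tuples are as stated.

It remains to prove injectivity. Suppose that $h\in H_q$ is nonzero and $\pi(h)=0$. Put $z^{1y}=\pi(h_y)$ for all $y$, and put $z^x=0$ if $x$ does not begin with the letter 1. The tuple at $\lambda$ is zero, because $\pi(h)=0$. Every other tuple is zero or belongs to the labelling of $h$. So this family is a labelling.

Its series $\tilde h\in H_q$ has $\tilde h(1y)=h(y)$, vanishes elsewhere, and again has $\pi(\tilde h)=0$. Repeating the construction gives infinitely many nonzero series in $H_q$, and the length of the shortest string in their supports strictly increases. They are linearly independent, contrary to Lemma 4. ∎

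Lemmas 4 and 5 establish the assertion after step 2, whatever the value of $g$. They also show that for $h\in H_q$,
$$\pi(h)\cdot x=\pi(h_x),\qquad\operatorname{ser}(\pi(h))=h .$$

Now let $f$ be the characteristic series of $L\in\mathcal L_n$. No string is repeated in the sample. So once all members of $L$ shorter than $m/2$ have appeared, $g$ equals $G(f)$ and never changes again.

By Lemma 3, step 1 then succeeds and $f\in H_q$. By Lemmas 4 and 5, step 4 has the unique solution $z_0=\pi(f)$. A string $x$ leads from $z_0$ to $\pi(f_x)$, whose output is $f(x)$. Since $\pi$ is injective on $H_q$, two strings $x$ and $y$ lead to the same profile exactly when $f_x=f_y$. This is the Myhill–Nerode relation of $L$, so step 5 returns $M_L$.

### 3.4. Complexity analysis

Between examples the learner keeps only $g$, which consists of $m$ residues modulo $p<2m$. By (1), a signature $\varphi_w$ takes $O(|w|+1)$ integrations and divisions by linear polynomials. Each costs $O(m)$ field operations. A string of length $m/2$ or more is skipped without being stored.

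Step 1 solves a linear system with $O(m)$ equations and unknowns. Since $\dim Z=O(m)$, step 2 has $O(m)$ rounds, each a Gaussian elimination of size $O(km)$. Step 3 is one more elimination.

For step 4 we need $G(\operatorname{ser}(z))$ for each $z$ in a basis of $S$, without summing over all strings. Put $X=\sum_x\psi_x\,(z\cdot x)$ and $Y=\sum_x\varphi_x\,(z\cdot x)$. By (1),
$$Y=\int\frac XQ,\qquad X=z+\int\sum_\sigma\frac{D_\sigma Y}{t-\sigma}.$$
These identities give each of the $m$ coefficients of $X$ and $Y$ from earlier ones, and $G(\operatorname{ser}(z))=\operatorname{out}(Y)$. Step 4 is then a linear system in at most $2n$ unknowns. Step 5 follows at most $kn$ transitions. Altogether *decode* takes $O(k^3m^4)$ field operations. This completes the proof of Theorem 1. ∎

The proof gives a little more than was stated. Negative examples are never used, so a listing of $L$ without repetition is enough. Also, steps 1–4 recover any series with a representation of dimension at most $n$ over $F$. The same storage therefore suffices for languages of unambiguous $n$-state automata, if the guess may be given as a representation.

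## 4. Iterative learning using limited working storage

We first determine the least storage for which the task of Section 3 can be done at all. Throughout this section we use the fact that there are fewer than $2^s$ memory contents of fewer than $s$ bits. The lower bounds place no restriction on time or scratch space.

**Theorem 2.** *For $n\ge2$, the class $\mathcal L_n$ can be identified from all complete samples with $O(kn\log n)$ bits, scratch space included. The guess is $M_L$ once all members of $L$ of length at most $2n-2$ have appeared. Every learner for $\mathcal L_n$ needs at least $\lfloor(k-1)n\log_2n\rfloor$ bits.*

*Proof.* Number the strings of length at most $2n-2$ lexicographically from 0, and let $\iota(w)<k^{2n}$ be the number of $w$. Put
$$\nu(L)=\sum_{w\in L,\ |w|\le2n-2}2^{\iota(w)}.$$
Two distinct languages in $\mathcal L_n$ differ on a string of length at most $2n-2$ (Moore, 1956). So $\nu$ is injective on $\mathcal L_n$.

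There are at most $C=2^nn^{kn}$ such languages, and each nonzero difference $\nu(L)-\nu(L')$ has fewer than $k^{2n}$ prime divisors. Hence one of the first $C^2k^{2n}$ primes divides none of these differences. The least such prime $p^*$ has $O(kn\log n)$ bits.

The learner finds $p^*$ by running through candidate primes, pairs of transition tables and short strings, with all sums reduced modulo the candidate. This takes $O(kn\log n)$ bits. It maintains the sum of $2^{\iota(w)}$ modulo $p^*$ over the positive examples of length at most $2n-2$. It guesses the first DFSA with at most $n$ states, in order of size, whose language has this residue, and a fixed DFSA if there is none. Once these examples have all appeared, the guess is $M_L$.

For the lower bound, take states $0,\dots,n-1$, where 0 is the initial state and the only accepting state. Let the letter 1 add one modulo $n$, and choose the other transitions freely. The letter $\sigma$ leads from $i$ to $j$ exactly when $1^i\sigma1^{n-j}$ is accepted. This gives $n^{(k-1)n}$ distinct languages, each of which requires its own memory content. ∎

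Both of our learners know $n$ and rely on the absence of repetitions. We now show that each assumption is necessary for polynomial storage, even under a favourable order.

*Definition:* A sample is *sorted by length* if no string in it precedes a shorter one.

The impossibility proof of Porat and Feldman moves long strings ahead of short ones, so it does not apply to such samples. Our proofs disturb the lexicographic order at a single length.

Fix $\ell$ and put $B=k^\ell$. View the strings of length $2\ell$ as the cells $ij$ of a $B\times B$ table, with $i,j\in\Sigma^\ell$. For a row $i$ and a set $T\subseteq\Sigma^\ell$, let
$$K(i,T)=\Sigma^*\setminus\{ij:\ j\in\Sigma^\ell\setminus T\}.$$
The language $K(i,\emptyset)$ is accepted by a chain of $2\ell+1$ states and an accepting sink. The language $K(i,\{j\})$ needs at most $3\ell+1$ states: $2\ell$ for the proper prefixes of $ij$, another $\ell$ to count after a departure from $j$, and the sink.

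All samples below begin with the strings shorter than $2\ell$ and end with the strings longer than $2\ell$. These are labelled $+$ and come in lexicographic order. In between, the cells come in three blocks, each in lexicographic order.

The first block is specified by a tuple $\mathbf T=(T_i)_{i\in\Sigma^\ell}$ of subsets of $\Sigma^\ell$. It consists of the cells $ij$ with $j\in T_i$, labelled $+$. Write $\operatorname{mem}(\mathbf T)$ for the memory content after it. Every such content occurs on a sample for the one-state language $\Sigma^*$.

**Theorem 3.** *Suppose a learner identifies every cofinite language from every complete sample sorted by length. Then for each $\ell\ge4$ it uses at least $\lfloor k^\ell/3\rfloor$ bits on some such sample for a language in $\mathcal L_{2\ell+2}$. This happens before any string longer than $2\ell$ appears.*

*Proof.* Put $s=\lfloor B/3\rfloor$, and suppose that all the contents in question have fewer than $s$ bits. In particular, $\operatorname{mem}$ takes fewer than $2^s$ values. Call row $i$ *free* for a content $\gamma$ if some $\mathbf T$ with $\operatorname{mem}(\mathbf T)=\gamma$ has $T_i=\emptyset$.

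Choose the sets $T_i$ independently. Each is empty with probability $1/2$, and is otherwise uniform among the nonempty sets. Consider two events.

1. The empty rows of $\mathbf T$ are exactly the rows free for $\operatorname{mem}(\mathbf T)$. Each content prescribes one set of free rows, so this has probability at most $2^{s-B}$.
2. For some nonempty row $i$, at most $2^s$ choices of $T_i$, with the other rows unchanged, give the content $\operatorname{mem}(\mathbf T)$. For fixed $i$ and fixed other rows, at most $2^{2s}$ sets lie in such small classes. Each nonempty set has probability at most $2^{-B}$. So this event has probability at most $B\,2^{2s-B}$.

The two probabilities sum to at most $(B+1)2^{-B/3}$, which is less than 1 because $B\ge16$. Fix $\mathbf T$ outside both events, and let $\gamma=\operatorname{mem}(\mathbf T)$. Its empty rows are free for $\gamma$, so some nonempty row $i$ is free as well. Moreover, there is a family $\mathcal T$ of more than $2^s$ sets, each of which gives $\gamma$ when substituted for $T_i$.

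For $T\in\mathcal T$, let the second block consist of the cells $ij$ with $j\notin T$, labelled $-$. Consider the content reached from $\gamma$ on this block. Since $i$ is free, $\gamma$ also arises from a first block that avoids row $i$. That first block and the present second block begin a complete sample for $K(i,\emptyset)\in\mathcal L_{2\ell+2}$. So the content reached has fewer than $s$ bits.

Hence two distinct sets $T,T'\in\mathcal T$ lead to the same content after their first and second blocks. In both cases all of row $i$ has been presented, and the same cells remain in the other rows. Present these as the third block, labelled $+$. We obtain complete samples for the distinct cofinite languages $K(i,T)$ and $K(i,T')$ on which all later guesses coincide. This is a contradiction. ∎

**Theorem 4.** *Let $\ell\ge1$. Suppose a learner identifies every language in $\mathcal L_{3\ell+1}$ from every correctly labelled sample that is sorted by length and contains each string once or twice. Then it uses at least $\lfloor k^\ell/3\rfloor$ bits on one of these samples.*

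*Proof.* Again put $s=\lfloor B/3\rfloor$, and suppose that all contents have fewer than $s$ bits. Choose the sets $T_i$ independently. Each is empty with probability $1/2$, and is otherwise a uniformly random singleton. Some content $\gamma$ equals $\operatorname{mem}(\mathbf T)$ with probability greater than $2^{-B/3}$, and hence greater than $(3/4)^B$.

Let $\mathcal T_i$ be the set of values that $T_i$ takes among the tuples leading to $\gamma$. The probability of $\gamma$ is at most $\prod_i\Pr[T_i\in\mathcal T_i]$, so some factor exceeds $3/4$. For this row $i$, the family $\mathcal T_i$ contains $\emptyset$. It also contains $\{j\}$ for all $j$ in a set $J$ of more than $B/2$ columns.

For $H\subseteq J$, let the second block consist of the cells $ij$ with $j\in H$, labelled $-$. Since $\emptyset\in\mathcal T_i$, the content reached from $\gamma$ on this block occurs on a sample for $K(i,\emptyset)$. As $|J|>s$, two distinct sets $H,H'$ lead to the same content. Exchanging them if necessary, choose $j\in H\setminus H'$.

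Form two samples.

1. Take a first block that leads to $\gamma$ and has $T_i=\emptyset$, followed by the second block for $H$.
2. Take a first block that leads to $\gamma$ and has $T_i=\{j\}$, followed by the second block for $H'$.

In both, let the third block list every cell other than $ij$, labelled according to $K(i,\emptyset)$. Every string then occurs once or twice. The first sample is for $K(i,\emptyset)$ and the second is for $K(i,\{j\})$. Both languages are in $\mathcal L_{3\ell+1}$, yet the guesses coincide from the end of the second block on. This is a contradiction. ∎

Theorems 3 and 4 are tight up to the constant in the exponent. On a sample sorted by length, a learner can keep a smallest DFSA consistent with the completed lengths, together with the set of its errors at the current length. If this set is nonempty when a longer string arrives, it rebuilds the DFSA. For an $n$-state target the DFSA never has more than $n$ states, so there are no errors beyond length $2n-2$. This learner uses $k^{O(n)}$ bits, needs no bound, and tolerates repetitions.

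## 5. Distributed version

The memory of the learner in Section 3 is a bank of counters. Each counter is increased by an amount that depends only on the current example. Neither the other counters nor the current guess take part in the update, so decoding can wait until a guess is wanted.

It follows that the sample may be partitioned arbitrarily among any number of sites that do not communicate while learning. Each site sums the signatures of its own positive examples. The sum of their $m$-counter messages is the value $g$ that a single learner would hold, and Theorem 1 applies to it unchanged. A positive example entered by mistake can be withdrawn by subtracting its signature.

One gap remains. Theorem 1 achieves polynomial time with $O(kn^2\log kn)$ bits, while Theorem 2 achieves the optimal $\Theta(kn\log n)$ bits by exhaustive search. Steps 1–4 of our decoder treat a DFSA as a general linear representation and make no use of the sparsity of its transitions. We do not know whether a deterministic learner can have optimal storage and polynomial time together.
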